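# Spanning trees and forests with many product terms: Split families and chain inequalities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Quadratic spanning tree polytope; Binary polynomial programming; Matroids; Split graphs

## Abstract

Buchheim and Klein described the spanning forest and spanning tree polytopes with one linearized quadratic term. We extend their theorem to all families of monomials and all matroids. If the monomials are the cliques of a split graph, linearization constraints and one class of lifted rank inequalities suffice, and they can be separated in polynomial time. This covers any number of quadratic terms forming a star or a double star. If $d$ monomials are missing from such a family, it suffices to take explicit combinations of at most $d+1$ of these constraints, with nested rank inequalities. The bound is attained for every $d$. We also determine all downward closed families for which constraints with at most two distinct coefficients on the edges outside the products suffice, in every complete graph and for every position of the product edges. The quadratic ones are the stars, the double stars and the triangle.

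## 1. Introduction

A polynomial objective function in binary variables becomes linear once each monomial is given a variable of its own. The difficulty then lies in the convex hull of the extended solutions, which is rarely understood even if the original feasible set has a classical description. Spanning trees are a typical case. Their polytope is known from the work of Edmonds [4], but the quadratic minimum spanning tree problem is NP-hard [1]. Facets for the forest version were found by Lee and Leung [10], and relaxations for the tree version are studied in [12,15].

Buchheim and Klein [3] proposed to keep all combinatorial constraints but only one product. They proved that the resulting forest and tree polytopes are described by the constraints of the linear problem, the standard linearization, and one class of strengthened subtour elimination constraints. Fischer and Fischer [5] gave another proof for trees.

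Fischer, Fischer and McCormick extended this theorem to matroids, first with a nested sequence of monomials [6] and then with all monomials on a given subset of the variables [7]. In both settings, a family without monomials of degree three or more has only one product. Facet classes for two quadratic terms were reported by Ninow [11]. This leaves two questions: what do the polytopes look like for other families, and for which families does a theorem of the type in [3] hold?

We first give a complete description for *split families*, whose monomials are the cliques of a split graph. It contains the descriptions of [3] and [7], and it applies to arbitrarily many quadratic terms forming a star or a double star. From it we derive a complete description, in the original variables, for every family. If $d$ monomials have to be added to obtain a split family, each inequality combines at most $d+1$ constraints of the split case, and the rank inequalities among them belong to nested sets. This system is not irredundant, and $d$ can be exponential in the number of product edges. Some such complexity must be expected, since every Boolean quadric polytope occurs as a face.

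We then show that these results are sharp. The *depth* of a constraint is the number of its distinct coefficients on the edges outside the products, minus one. All constraints in [3] have depth at most one. Our description has depth at most $d+1$, and for every $d$ there are spanning tree instances that need this depth. A downward closed family admits depth one for all matroids if and only if it is split. For graphs there is exactly one further type of family. For quadratic families, the required depth lies between $h/35$ and $2^h-h$, where $h$ counts the non-leaf vertices and the isolated edges of the graph formed by the products. The lower bounds for graphs use pairwise non-adjacent product edges, and we do not claim them for every position of these edges. The classification does not cover families that are not downward closed, such as nested monomials of higher degree [6].

The proofs of the descriptions rest on classical tools. The linearization constraints are those of Sherali and Adams [14]. Using one greedy order for several matroids at once is the idea behind the description of sums of polymatroids [4; 13, Chapter 44]. Variables are eliminated through the usual projection cone [2]. We apply these tools to labelled copies of the edges, and we keep the rank inequalities nested during the elimination. The lower bounds come from explicit constructions.

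Section 2 fixes the notation. Section 3 contains the descriptions for forests. Section 4 transfers them to trees and proves that the bound $d+1$ is attained. Section 5 gives the classification and the bounds for quadratic families. Section 6 treats separation, and Section 7 concludes.

## 2. Preliminaries

Let $M$ be a matroid on $E$ with rank function $r$. Our main case is the cycle matroid of a complete graph $G=(V,E)$, whose independent sets and bases are the spanning forests and spanning trees. We write $X+e$ for $X\cup\{e\}$, $X-e$ for $X\setminus\{e\}$, and $x(S)$ for $\sum_{e\in S}x_e$. For disjoint $X,A\subseteq E$, let

$$n_X(A):=|A|+r(X)-r(X\cup A)$$

be the nullity of $A$ in $M/X$. In a graph, this is the cyclomatic number of $A$ after contracting $X$. We will use the following exchange fact: if distinct elements $e,f$ lie in a common circuit, then two bases differ exactly by exchanging $e$ and $f$.

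A *family* is a set $\mathcal D\subseteq 2^E$ containing $\emptyset$, all singletons and at least one larger set. A member $D$ stands for the monomial $x_D=\prod_{e\in D}x_e$. Let $K$ be the union of the members of size at least two. The elements of $E\setminus K$ are *free*. By adding or removing free singletons, we regard $\mathcal D$ as a family on any ground set containing $K$.

The *interaction graph* $Q$ has vertex set $K$, and its edges are the members of size two. The family is *quadratic* if it has no larger members, and *downward closed* if subsets of members are members.

For $I\subseteq E$, let $\chi(I)_D=1$ if $D\subseteq I$, and $\chi(I)_D=0$ otherwise. We study

$$P_{\rm F}(M,\mathcal D):=\operatorname{conv}\{\chi(I)\mid I\text{ independent}\},\qquad P_{\rm T}(M,\mathcal D):=\operatorname{conv}\{\chi(I)\mid I\text{ a basis}\}.$$

The coordinates are $y_D$ for $D\in\mathcal D$, with $y_\emptyset=1$ and $y_{\{e\}}=x_e$. The equations $y_D=0$ for dependent $D$ are tacitly part of all descriptions we give, and these variables are dropped from the other constraints.

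The *depth* of a linear equation or inequality is the number of distinct values among the coefficients of $x_e$, $e$ free, minus one. It is zero if no element is free. The depth of a polytope is the least $\ell$ such that it has a linear description by constraints of depth at most $\ell$.

Let $\delta(\mathcal D)$ be the supremum of the depth of $P_{\rm F}$ over all complete graphs and all positions of $K$ in them. Let $\delta^*(\mathcal D)\ge\delta(\mathcal D)$ be the supremum over all matroids. The condition $\delta(\mathcal D)\le1$ is a weak form of the theorem in [3], since it places no restriction on the coefficients of product edges and product variables.

A family is *split* if there are a set $H\subseteq E$ and sets $N(e)\subseteq H$ for $e\in E\setminus H$ such that

$$\mathcal D=2^H\cup\{B+e\mid e\in E\setminus H,\ B\subseteq N(e)\}.$$

Equivalently, $\mathcal D$ consists of the cliques of a split graph, that is, of a graph whose vertices can be partitioned into a clique and a stable set. The quadratic split families have $|H|\le2$ and $|N(e)|\le 1$. Their interaction graphs are the stars and the *double stars*, which consist of two stars with adjacent centers.

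A *completion* of $\mathcal D$ is a split family $\mathcal D'\supseteq\mathcal D$ with $H\subseteq K$ and $N(e)=\emptyset$ for all free $e$. One completion is given by $H=K$. The *defect* $d(\mathcal D)$ is the minimum of $|\mathcal D'\setminus\mathcal D|$ over all completions.

## 3. Complete polyhedral descriptions for spanning forests

Except for Example 3.3 and Proposition 3.8, the statements of this section hold for every matroid.

**Lemma 3.1.** *The polytope $P_{\rm F}(M,\mathcal D)$ is full-dimensional in the space of the variables $y_D$ with $D\ne\emptyset$ independent.*

**Proof.** Order the independent members $D$, including $\emptyset$, by size. The vectors $\chi(D)$ then form a triangular matrix with unit diagonal. □

Let $\mathcal D$ be split. Let $\mathcal A$ be the set of independent subsets of $H$, and define the set of *labelled elements*

$$L:=\{(e,B)\mid e\in E\setminus H,\ B\subseteq N(e),\ B+e\text{ independent}\}.$$

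For $A\in\mathcal A$ and $(e,B)\in L$, consider the affine forms

$$\lambda_A:=\sum_{A\subseteq D\subseteq H}(-1)^{|D\setminus A|}y_D,\qquad z_{(e,B)}:=\sum_{B\subseteq D\subseteq N(e)}(-1)^{|D\setminus B|}y_{D+e}.$$

At $\chi(I)$, the first form indicates whether $I\cap H=A$. The second indicates whether $e\in I$ and $I\cap N(e)=B$. By Möbius inversion, $y\mapsto(\lambda,z)$ is an affine bijection onto the hyperplane $\sum_A\lambda_A=1$ of $\mathbb R^{\mathcal A}\times\mathbb R^L$.

For $S\subseteq L$ and $A\in\mathcal A$, put

$$S_A:=\{e\mid (e,A\cap N(e))\in S\},\qquad \rho_A(S):=r(S_A\cup A)-|A|.$$

Then $\rho_A$ is the rank function of a matroid $M_A$ on $L$. In it, $(e,A\cap N(e))$ behaves like $e$ in $M/A$, and all other labelled elements are loops. This gives the following correspondence.

(∗) In the coordinates $(\lambda,z)$, the points $\chi(I)$ with $I$ independent and $I\cap H=A$ are exactly those where $\lambda$ is the unit vector of $A$ and $z$ is the incidence vector of an independent set of $M_A$.

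Our constraints are

$$\lambda_A\ge0\quad(A\in\mathcal A),\qquad z_p\ge0\quad(p\in L),\tag{1}$$

$$\sigma_S:=\sum_{A\in\mathcal A}\rho_A(S)\,\lambda_A-z(S)\ \ge\ 0\qquad(\emptyset\ne S\subseteq L).\tag{2}$$

We call (2) the *labelled rank inequalities*. With $\rho:=\sum_A\rho_A$, call $S$ *closed* if $\rho(S+p)>\rho(S)$ for all $p\in L\setminus S$. Call it *inseparable* if $\rho(S')+\rho(S'')>\rho(S)$ for every partition of $S$ into two nonempty sets. The next criterion parallels that of Edmonds [4] for polymatroids.

**Theorem 3.2.** *Let $\mathcal D$ be split. Then (1) and (2) are valid for $P_{\rm F}(M,\mathcal D)$. Inequality (2) induces a facet if and only if $S$ is closed and inseparable.*

**Proof.** Validity follows from (∗). Each $\rho_A$ is monotone and subadditive. So if $S$ is not closed, then $\sigma_S=\sigma_{S+p}+z_p$ for some $p$, and if $S$ is separable, then $\sigma_S=\sigma_{S'}+\sigma_{S''}$. In both cases (2) is a sum of two non-proportional valid inequalities, and by Lemma 3.1 it induces no facet.

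Now let $S$ be closed and inseparable. Every affine form can be written as $\sum_A\gamma_A\lambda_A+w^\top z$. Consider one that vanishes on the face $\sigma_S=0$. For each $A$, this face contains the points given by the bases of $M_A|S$.

For $p\notin S$, choose $A$ with $\rho_A(S+p)>\rho_A(S)$. Adding $p$ to a basis of $M_A|S$ gives another point of the face, so $w_p=0$. By the exchange fact, $w$ is constant on every circuit of every $M_A|S$. Hence each level set of $w$ in $S$ is a separator of all these matroids, and inseparability forces $w$ to have a single value $\alpha$ on $S$. Then $\gamma_A=-\alpha\rho_A(S)$ for all $A$, so the form equals $-\alpha\sigma_S$. □

**Example 3.3.** Let $a,b,c$ form a triangle in a complete graph, and let $f,g$ be edges that do not meet it. The products $x_ax_f$, $x_fx_g$, $x_gx_c$ form a double star with $H=\{f,g\}$. The set $S=\{(a,\{f\}),(b,\emptyset),(c,\{g\})\}$ is closed, since every further labelled edge increases $\rho_\emptyset$. It is inseparable, since it is a circuit of $M_H$. We obtain the facet

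$$y_{af}+y_{fg}+y_{gc}+x_b\le 1+x_f+x_g .$$

Consider the point with $x_b=1$, with value $1/2$ on $a,c,f,g$ and on the three products, and with zeros elsewhere. It violates this inequality. However, it satisfies every valid inequality that involves at most two of the products. Indeed, after deleting one product it is the midpoint of one of the following pairs of forests:

- $\{a,b,f,g\}$ and $\{b,c\}$;
- $\{b,c,f,g\}$ and $\{a,b\}$;
- $\{a,b,f\}$ and $\{b,c,g\}$.

We refer to the forms $\lambda_A$, $z_p$ and $\sigma_S$ as *rows*, and to the $\sigma_S$ as *rank rows*. A set of rows is *nested* if the sets $S$ of its rank rows form a chain under inclusion.

**Proposition 3.4.** *Let $\mathcal D$ be split. Every affine form $\psi$ that is nonnegative on $P_{\rm F}(M,\mathcal D)$ is a nonnegative combination of a nested set of rows.*

**Proof.** Write $\psi=\sum_A\gamma_A\lambda_A-w^\top z$, and split $w=w^+-w^-$ into its positive and negative parts. Using the upper level sets of $w^+$, write $w^+=\sum_i\alpha_i\mathbf 1_{S_i}$ with $\alpha_i>0$ and $S_1\subset S_2\subset\cdots$.

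By the greedy algorithm [4], the maximum $w$-weight of an independent set of $M_A$ is $\sum_i\alpha_i\rho_A(S_i)$. By (∗), the number

$$\beta_A:=\gamma_A-\sum_i\alpha_i\rho_A(S_i)$$

is therefore the minimum of $\psi(\chi(I))$ over the independent sets with $I\cap H=A$. Thus $\beta_A\ge0$, and

$$\psi=\sum_i\alpha_i\sigma_{S_i}+\sum_{p\in L}w^-_pz_p+\sum_{A\in\mathcal A}\beta_A\lambda_A.\qquad\square$$

**Theorem 3.5.** *For every matroid $M$ and every split family $\mathcal D$,*

$$P_{\rm F}(M,\mathcal D)=\{y\mid y\text{ satisfies (1) and (2)}\}.$$

**Proof.** The constraints are valid by Theorem 3.2, and they imply every valid inequality by Proposition 3.4. □

If $N(e)=H$ for all $e$, this is the disjunctive formulation of [2,14]. If $N(e)=\emptyset$ for all $e$, we are in the setting of [7], and (2) reads

$$x(S)+\sum_{A\in\mathcal A}n_S(A)\lambda_A\le r(S)\qquad(S\subseteq E\setminus H).\tag{3}$$

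To recover Theorems 3.6 and 3.7 of [3], take $H=\{e_1,e_2\}$ in a complete graph. Then (1) consists of nonnegativity and the standard linearization. The sum in (3) contains $x_{e_j}$ if $e_j$ lies within a component of $(V,S)$. It contains $y_H$ if both edges join the same two distinct components. So (3) follows from the subtour elimination constraints of the components, where in the latter case the quadratic constraint of [3] is used for one or both of these two components.

Now let $\mathcal D$ be arbitrary. Fix a completion $\mathcal D'$, and let $d=|\mathcal D'\setminus\mathcal D|$. For a row $\varphi$ of $\mathcal D'$, its *missing part* $\mu(\varphi)$ is the vector of its coefficients on the variables $y_D$ with $D\in\mathcal D'\setminus\mathcal D$ independent.

A *chain circuit* is a nested set of rows $\varphi_1,\dots,\varphi_s$ whose missing parts are minimally linearly dependent and satisfy $\sum_j\kappa_j\mu(\varphi_j)=0$ with all $\kappa_j>0$. In particular $s\le d+1$, and a row with missing part zero is a chain circuit by itself. The corresponding *chain inequality*

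$$\kappa_1\varphi_1+\dots+\kappa_s\varphi_s\ge0\tag{4}$$

contains only variables of $\mathcal D$. The multipliers are unique up to scaling. By Cramer's rule, they are the absolute values of the maximal minors of any $(s-1)\times s$ submatrix of $(\mu(\varphi_1),\dots,\mu(\varphi_s))$ of rank $s-1$.

For example, for two disjoint stars with centers $f$ and $g$ in a complete graph, only $y_{fg}$ is missing. Here $\mu(\lambda_A)=(-1)^{|A|}$, $\mu(z_p)=0$, and

$$\mu(\sigma_S)=\rho_\emptyset(S)-\rho_{\{f\}}(S)-\rho_{\{g\}}(S)+\rho_{\{f,g\}}(S).$$

The chain inequalities are the rows with $\mu=0$, together with $|\mu(\varphi')|\varphi+|\mu(\varphi)|\varphi'\ge0$ for all nested pairs of rows with $\mu(\varphi)\mu(\varphi')<0$.

**Theorem 3.6.** *For every matroid $M$, every family $\mathcal D$ and every completion of $\mathcal D$,*

$$P_{\rm F}(M,\mathcal D)=\{y\mid y\text{ satisfies all chain inequalities (4)}\}.$$

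**Proof.** The polytope is a coordinate projection of $P_{\rm F}(M,\mathcal D')$, so (4) is valid. Conversely, let $\psi\ge0$ be valid for it. Proposition 3.4, applied to $\mathcal D'$, gives $\psi=\sum_j\kappa_j\varphi_j$ with $\kappa\ge0$ and a nested set of rows. Since $\psi$ contains no missing variable, $\kappa$ lies in the cone

$$\Big\{\kappa\ge0\ \Big|\ \sum_j\kappa_j\mu(\varphi_j)=0\Big\}.$$

This cone is generated by its extreme rays, and the support of an extreme ray indexes a minimally dependent set of vectors. Subsets of nested sets are nested, so each such support is a chain circuit. Hence $\psi\ge0$ is a nonnegative combination of chain inequalities. □

**Corollary 3.7.** *Every family satisfies $\delta^*(\mathcal D)\le\min\{d(\mathcal D)+1,\ |K|-1\}$.*

**Proof.** For a free element $e$, the row $z_{(e,\emptyset)}=x_e$ has missing part zero and so occurs in no larger circuit. Apart from this row, $x_e$ occurs only in the rank rows $\sigma_S$ with $(e,\emptyset)\in S$, always with coefficient $-1$. By nestedness, a chain inequality with $\ell$ rank rows has depth at most $\max\{1,\ell\}$. This proves the first bound.

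For the second, use the completion $H=K$. By (3), $\mu(\sigma_S)$ depends only on the function $n_S$ on $2^K$. If $S\subset S'$, submodularity shows that $n_{S'}-n_S$ is nondecreasing, and it vanishes at $\emptyset$. Thus $n_S(K)=n_{S'}(K)$ implies $\mu(\sigma_S)=\mu(\sigma_{S'})$. If $n_S(K)\in\{0,|K|\}$, then $n_S$ is linear and $\mu(\sigma_S)=0$.

A chain circuit with at least two rows contains neither a zero missing part nor two equal ones. Its rank rows therefore have distinct values $n_S(K)\in\{1,\dots,|K|-1\}$. □

For graphs, some families of positive defect still have depth one. Call $\mathcal D$ *exceptional* if it arises from a split family by deleting all supersets of one set $T\subseteq H$, where $|T|\in\{3,4\}$ and $T\cap N(e)=\emptyset$ for all $e$. The smallest example consists of the three products of three edges.

**Proposition 3.8.** *If $\mathcal D$ is exceptional and $M$ is graphic, then every chain circuit of the underlying split family has at most one rank row. In particular, $\delta(\mathcal D)\le1$.*

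**Proof.** For $X\subseteq E\setminus T$, let

$$\tau(X):=\sum_{A\subseteq T}(-1)^{|T\setminus A|}n_X(A).$$

This is the coefficient of $x_T$ when $n_X$ is written as a multilinear polynomial on $2^T$. We claim that $\tau(X)\tau(X')\ge0$ whenever $X\subseteq X'$.

Consider the graph formed by $T$ after contracting $X$. If its cycle matroid is disconnected, the nullity is a sum of functions of proper subsets of $T$, and $\tau(X)=0$. The remaining possibilities are:

- for $|T|=3$, a triangle ($\tau=1$) or three parallel edges ($\tau=-1$);
- for $|T|=4$, a 4-cycle ($\tau=1$), a triangle with a doubled edge ($\tau=-1$), or four parallel edges ($\tau=1$).

Passing to $X'$ identifies vertices of this graph. Except in the 4-cycle, any two vertices are adjacent, so a proper identification creates a loop and gives $\tau(X')=0$. Identifications in the 4-cycle keep all degrees even, so they cannot produce the triangle with a doubled edge. This proves the claim.

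The missing variables are the $y_{T\cup B}$ with $B\subseteq H\setminus T$ and $T\cup B$ independent. The forms $\lambda_{T\cup B}$ arise from them by an invertible linear map, so we may use these forms as coordinates for the missing parts. Then each row in (1) has missing part zero or a signed unit vector. Since $S_{A\cup B}=S_B$ for $A\subseteq T$, the $B$-coordinate of $\mu(\sigma_S)$ is $-\tau(S_B\cup B)$. By the claim, nested rank rows never have opposite signs in a coordinate.

Let $\sigma_S$ belong to a chain circuit. Each nonzero coordinate of $\mu(\sigma_S)$ must be cancelled by a row of the circuit, and this row must come from (1). These rows and $\sigma_S$ already have dependent missing parts. By minimality, they form the whole circuit. □

## 4. Complete polyhedral descriptions for spanning trees

As in [3], the tree polytope is the face of the forest polytope induced by $x(E)\le r(E)$. This gives the following.

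**Corollary 4.1.** *The polytope $P_{\rm T}(M,\mathcal D)$ is described by $x(E)=r(E)$ and the chain inequalities. If $\mathcal D$ is split, it is described by $x(E)=r(E)$, (1) and (2).*

The added equation has depth zero, so the depth of $P_{\rm T}$ is at most that of $P_{\rm F}$. We prove all lower bounds for $P_{\rm T}$. Consequently, all our results on $\delta$ and $\delta^*$ remain true if these numbers are defined by trees and bases.

A *pattern set* is a nonempty set $\Omega\subseteq2^K$ defined by conditions of the forms

$$x_e=0,\qquad x_e=x_f,\qquad x_e=1-x_f,$$

where the last two are allowed only if $\{e,f\}\in\mathcal D$. Summing the corresponding terms $x_e$, $(x_e-x_f)^2$ and $(x_e+x_f-1)^2$ gives a function $\pi\ge0$ on $2^K$. It is a linear combination of monomials of $\mathcal D$ and vanishes exactly on $\Omega$. Let $\mathcal V(\Omega)$ be the space of functions on $\Omega$ spanned by the monomials $x_D$ with $D\in\mathcal D$ and $D\subseteq K$.

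**Lemma 4.2.** *Let $E\setminus K$ span $M$, and let $\Omega$ be a pattern set of independent sets. Let*

$$\emptyset=S_0\subset S_1\subset\dots\subset S_{\ell+1}=E\setminus K,\qquad g_i\in S_i\setminus S_{i-1}.$$

*For $A\in\Omega$, let $M_{i,A}$ be the restriction of $M/(A\cup S_{i-1})$ to $S_i\setminus S_{i-1}$. Assume the following.*

*(a) For each $i$, every element that is a non-loop of some $M_{i,A}$ is linked to $g_i$ by a sequence in which consecutive elements share a circuit of some $M_{i,A'}$, $A'\in\Omega$.*

*(b) The space $\{\alpha\in\mathbb R^\ell\mid\sum_i\alpha_in_{S_i}\in\mathcal V(\Omega)\}$ is spanned by a strictly positive vector $\alpha^*$.*

*Then every linear description of $P_{\rm T}(M,\mathcal D)$ contains a constraint, with coefficients $w$, such that $(w_{g_i}-w_{g_{i+1}})_{i=1}^\ell$ is a nonzero multiple of $\alpha^*$. Hence $\delta^*(\mathcal D)\ge\ell$.*

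*If $M$ is the cycle matroid of a connected multigraph, the same conclusion holds for some complete graph in which $K$ is a matching, and $\delta(\mathcal D)\ge\ell$.*

**Proof.** Let $Z$ be the set of all bases $A\cup B_1\cup\dots\cup B_{\ell+1}$, where $A\in\Omega$ and $B_i$ is a basis of $M_{i,A}$. A basis that meets $K$ in $A$ has at most $r(S_i)-n_{S_i}(A)$ elements in $S_i$, and the bases in $Z$ attain all these bounds.

Choose a combination $\xi$ of monomials of $\mathcal D$ on $K$ that equals $\sum_i\alpha_i^*n_{S_i}$ on $\Omega$. For large $\theta$, every basis in $Z$ maximizes the linearized objective

$$\sum_{i=1}^\ell\alpha^*_ix(S_i)+\xi-\theta\pi .$$

By linear programming duality, this objective is, up to a constant, a linear combination of constraints of the given description that are tight on all of $Z$.

Consider one such constraint, and put $\alpha_i=w_{g_i}-w_{g_{i+1}}$. Varying a single $B_i$ shows that all bases of $M_{i,A}$ have the same $w$-weight. By the exchange fact and (a), every element of $S_i\setminus S_{i-1}$ used by a basis in $Z$ has coefficient $w_{g_i}$. On $Z$, the left-hand side therefore equals

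$$\xi'(A)+w_{g_{\ell+1}}\big(r(E)-|A|\big)+\sum_{i=1}^\ell\alpha_i\big(r(S_i)-n_{S_i}(A)\big)$$

for some $\xi'\in\mathcal V(\Omega)$. This expression is constant on $\Omega$, so $\alpha$ is a multiple of $\alpha^*$ by (b). The objective has difference vector $\alpha^*\ne0$, so at least one of these constraints has $\alpha\neq0$. Its coefficients on $g_1,\dots,g_{\ell+1}$ are distinct.

For the last assertion, replace each edge of the multigraph by a path of three edges, whose middle edge takes over its role. Then add all missing edges. Fixing the outer edges of the paths to one and the added edges to zero gives a face that is a copy of $P_{\rm T}(M,\mathcal D)$. Substituting these values turns any description for the complete graph into one for $M$, without changing the coefficients of the $g_i$. □

The following construction makes (a) automatic.

**Lemma 4.3.** *Let $\Gamma$ be a forest with edge set $K$, let $U_1\subseteq\dots\subseteq U_\ell$ be sets of its vertices, and let $\Omega$ be a pattern set. Let $n_i(A)$ be the nullity of $A$ after identifying $U_i$ to one vertex. Then $\Gamma$ extends to a connected multigraph, spanned by its free edges, with a chain that satisfies (a) and has $n_{S_i}=n_i$ for $i\le\ell$.*

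**Proof.** Put $U_{\ell+1}=V(\Gamma)$. Add vertices $o_0,\dots,o_{\ell+1}$ and a free edge between any two vertices. For $i\ge1$, let $S_i$ consist of the free edges within $U_i\cup\{o_0,\dots,o_i\}$, and let $g_i=o_{i-1}o_i$. Then $n_{S_i}=n_i$.

Apart from loops, $M_{i,A}$ is the cycle matroid of a multigraph in which any two vertices are adjacent. So any two non-loops share a circuit. The edge $g_i$ is not a loop, since no edge of $A\cup S_{i-1}$ meets $o_i$. □

Whenever we specify $\Gamma$ below, the elements of $K$ that are not mentioned are isolated edges with both ends outside $U_\ell$.

**Theorem 4.4.** *Let $C$ be a nonempty finite set, and let $\mathcal C\subseteq2^C$ contain $\emptyset$ and all singletons. Put $d=|2^C\setminus\mathcal C|$, and let $\alpha^*\in\mathbb Z_{>0}^{d+1}$. Let $\mathcal D$ arise from $\mathcal C$ by adding, for each $f\in C$, sufficiently many new elements $e$ with products $\{e,f\}$. Then*

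$$d(\mathcal D)=d,\qquad\delta(\mathcal D)=\delta^*(\mathcal D)=d+1 .$$

*Moreover, for some complete graph, every description of $P_{\rm T}$ has a constraint whose successive coefficient differences on certain $d+2$ free edges form a nonzero multiple of $\alpha^*$.*

**Proof.** The completion with $H=C$ shows $d(\mathcal D)\le d$. By Corollary 3.7, it suffices to prove the last assertion. Let $D_1,\dots,D_d$ be the missing subsets of $C$, and consider the functions

$$F_i:=\alpha^*_{d+1}\,x_{D_i}\quad(i\le d),\qquad F_{d+1}:=\sum_{i=1}^d\alpha_i^*(1-x_{D_i})$$

on $2^C$. They take nonnegative integer values. Hence each is a sum of indicator functions of single subsets of $C$, and each indicator is a product of $|C|$ factors $x_f$ or $1-x_f$.

For every summand of $F_i$, put a separate path of $|C|$ new elements into $\Gamma$, one attached in $Q$ to each $f\in C$. In $\Omega$, require each of them to equal its factor. Put the ends of the path into $U_i$, and all its vertices into $U_j$ for $j>i$. Set all unused new elements to zero.

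Then $\Omega$ is parametrized by $2^C$, and $\mathcal V(\Omega)$ is spanned by the monomials of $\mathcal C$. A path belonging to $F_i$ contributes nothing to $n_j$ for $j<i$, its indicator for $j=i$, and a linear function for $j>i$. Modulo $\mathcal V(\Omega)$, we thus have

$$\sum_{i=1}^{d+1}\alpha_in_i\equiv\sum_{i=1}^d(\alpha_i\alpha^*_{d+1}-\alpha_{d+1}\alpha_i^*)\,x_{D_i}.$$

This lies in $\mathcal V(\Omega)$ exactly when $\alpha$ is a multiple of $\alpha^*$. Lemmas 4.2 and 4.3 complete the proof. □

In particular, every positive rational ratio of two coefficient differences is needed for some pair of disjoint stars. Adding the single product of the two centers reduces the depth to one.

## 5. The limits of descriptions of small depth

The remaining lower bounds mostly use one construction. A *link* is a tree formed by elements $c,c',a,b_1,\dots,b_j$ of $K$, with $j\ge1$. It consists of the edges $c=up$, $a=pq$ and $c'=qv$, and a path $b_1,\dots,b_j$ from $q$ to a vertex $u'$.

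Let $n'$ be the nullity function after identifying $\{u,u'\}$, and let $n''$ be the one after identifying $\{u,u',p,v\}$. With $\beta=x_{b_1}\cdots x_{b_j}$,

$$n'=x_cx_a\beta,\qquad n''=x_c+x_ax_{c'}+(x_a+x_{c'}-x_ax_{c'})\beta .$$

We use two types of conditions in the pattern set.

*Type I:* $x_{c'}=x_c$. Then $n'=x_cx_a\beta$ and $n'+n''=x_c+x_ax_c+x_a\beta+x_c\beta$.

*Type II:* $j=1$, $x_{b_1}=x_a$ and $x_{c'}=1-x_c$. Then $n'=x_ax_c$ and $n'+n''=x_c+2x_a$.

When $j=1$, we write $b$ for $b_1$.

**Lemma 5.1.** *Consider a pattern set $\Omega$ and $s\ge0$ links on disjoint subsets of $K$. Suppose that $n_k'+n_k''\in\mathcal V(\Omega)$ for each link $k$, and that $n'_1,\dots,n'_s$ are linearly independent modulo $\mathcal V(\Omega)$. Then $\delta(\mathcal D)\ge s+1$.*

**Proof.** Let the links be separate components of $\Gamma$. For $i=1,\dots,s+1$, let $U_i$ consist of the vertices $u,u'$ of link $i$, the vertices $u,u',p,v$ of link $i-1$, and all vertices of earlier links. Nonexistent links are ignored.

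Up to a linear function, $n_i=n'_i+n''_{i-1}$. Hence $\sum_i\alpha_in_i\equiv\sum_{k=1}^s(\alpha_k-\alpha_{k+1})n_k'$ modulo $\mathcal V(\Omega)$. Lemmas 4.2 and 4.3 apply with $\alpha^*=(1,\dots,1)$. □

Call a pattern set $\Omega$ *hollow on $T$* if $A\mapsto A\cap T$ is a bijection from $\Omega$ to $2^T$, and $\mathcal V(\Omega)$ is spanned by the monomials $x_D$ with $D\subsetneq T$.

**Lemma 5.2.** *Let $\Omega$ be hollow on $T$. Then $\delta(\mathcal D)\ge2$ in each of the following cases:*

*(a) $|T|\ge3$, and $x_{c'}=x_c$ holds on $\Omega$ for some $c\in T$ and $c'\in K\setminus T$;*

*(b) $|T|\ge5$.*

**Proof.** For (a), arrange $T+c'$ as a link of type I. Then $n'=x_T\notin\mathcal V(\Omega)$ and $n'+n''\in\mathcal V(\Omega)$, so Lemma 5.1 applies.

For (b), take four elements of $T$ as edges $a=pu$, $b=pq$, $a'=p'u'$ and $b'=p'q'$ of $\Gamma$. Let the other elements of $T$ form a path from $p$ to $p'$, and let $\beta$ be their product. Add a vertex $o$ and a free edge between any two vertices. Put

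$$S_1=\{uu',qq'\},\quad S_2=S_1+uq,\qquad g_1=uu',\quad g_2=uq,\quad g_3=uo .$$

Then

$$n_{S_1}=x_ax_{a'}x_bx_{b'}+(x_ax_{a'}+x_bx_{b'}-x_ax_{a'}x_bx_{b'})\beta,$$

$$n_{S_2}=x_ax_b+x_{a'}x_{b'}+(x_a+x_b-x_ax_b)(x_{a'}+x_{b'}-x_{a'}x_{b'})\beta .$$

The coefficients of $x_T$ are $-1$ and $1$. So condition (b) of Lemma 4.2 holds with $\alpha^*=(1,1)$. Its condition (a) holds for $i=1$, because $uu'$ and $qq'$ are parallel in $M_{1,A}$ when $A\cap T=\{a,b,a',b'\}$. It is trivial for $i=2$, and for $i=3$ it follows as in Lemma 4.3. □

We use the theorem of Földes and Hammer [8] that a graph is split if and only if it has no induced $2K_2$, $C_4$ or $C_5$. Here $2K_2$ consists of two disjoint edges.

**Theorem 5.3.** *Let $\mathcal D$ be downward closed.*

*(a) We have $\delta^*(\mathcal D)\le1$ if and only if $\mathcal D$ is split.*

*(b) We have $\delta(\mathcal D)\le1$ if and only if $\mathcal D$ is split or exceptional.*

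**Proof.** Sufficiency follows from Corollary 3.7 and Proposition 3.8. For necessity, we may assume $\delta(\mathcal D)\le1$ in both parts. Adjacency refers to $Q$. In each pattern set below, all elements not mentioned are set to zero.

Suppose that $\{a,b\}$ and $\{c,c'\}$ form an induced $2K_2$. Under the conditions of type II, $\mathcal V(\Omega)$ consists of the affine functions of $x_a$ and $x_c$. Lemma 5.1 then gives $\delta(\mathcal D)\ge2$. In an induced $C_4$ or $C_5$, equate the variables of two or three consecutive vertices, respectively. The resulting pattern set is hollow on three elements, contradicting Lemma 5.2(a). Thus $Q$ is a split graph.

Call a minimal non-member of $\mathcal D$ with at least three elements a *hole*. If there is no hole, then $\mathcal D$ consists of the cliques of $Q$ and the free singletons, so it is split. Assume from now on that $T$ is a hole, and put $t=|T|$. The pattern set $2^T$ is hollow on $T$.

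(a) Take the uniform matroid of rank $t$ on $T$ and $t+1$ free elements $g_1,\dots,g_{t+1}$, and add $K\setminus T$ as loops. Put $S_1=\{g_1\}$ and $S_2=\{g_1,g_2\}$. For $i=1,2$ and $A\subseteq T$, we have $n_{S_i}(A)=\max\{0,|A|-t+i\}$. The coefficients of $x_T$ are $1$ and $2-t$.

Each $M_{3,A}$ is uniform of rank at most $t-2$ on $t-1$ elements. So either it consists of loops, or any two of its elements share a circuit. Lemma 4.2 applies with $\alpha^*=(t-2,1)$ and gives $\delta^*(\mathcal D)\ge2$. This proves (a).

(b) By Lemma 5.2(b), $t\in\{3,4\}$. We determine the rest of the family in four steps.

*Step 1: if $e\notin T$ is adjacent to $c\in T$, then $T-c+e\in\mathcal D$.* Otherwise, the condition $x_e=x_c$ on $T+e$ defines a pattern set that is hollow on $T$. This contradicts Lemma 5.2(a).

So each element outside $T$ is adjacent to all of $T$ or to none of it. Let $H$ consist of $T$ and the elements of the first kind. The elements outside $H$ are pairwise non-adjacent, since an adjacent pair would form an induced $2K_2$ with two elements of $T$.

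*Step 2: $H$ is a clique.* Suppose that $e,e'\in H\setminus T$ are distinct and non-adjacent. Choose $c\in T$, and impose $x_e=x_c$ on $T+e+e'$. By Step 1, $\mathcal D$ contains $T-c+e$ and all sets $T-a+e'$ with $a\in T$. These sets and their subsets yield all monomials on proper subsets of $T+e'$. A member yielding $x_{T+e'}$ would contain $T$ or $\{e,e'\}$, which is impossible. The pattern set is thus hollow on $T+e'$, contradicting Lemma 5.2(a).

*Step 3: $T$ is the only hole in $H$.* Otherwise, choose distinct holes $T_1,T_2\subseteq H$ whose union $W$ is as small as possible. Take $c\in T_1\setminus T_2$ and $c'\in T_2\setminus T_1$. They are adjacent by Step 2, so we can impose $x_{c'}=x_c$ on $W$.

Let $D\subseteq W\setminus\{c,c'\}$. Then $D\in\mathcal D$, since a hole in $D$ would have a smaller union with $T_1$. If both $D+c$ and $D+c'$ are non-members, they contain distinct holes, and minimality gives $D=W\setminus\{c,c'\}$. For this $D$, both sets are indeed non-members. Hence the pattern set is hollow on $W-c'$, which has at least three elements. This again contradicts Lemma 5.2(a).

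*Step 4: there is no other hole.* Another hole $T'$ would contain some $e\notin H$. The set $T'-e$ consists of neighbors of $e$, so it lies in $H\setminus T$. Any $c\in T$ therefore lies outside $T'$ and has a neighbor in $T'$. Step 1, applied to $T'$, makes $c$ adjacent to $e$, a contradiction.

For $e\notin H$, let $N(e)\subseteq H\setminus T$ be its set of neighbors. We have shown that $\mathcal D$ consists of the members of the resulting split family that do not contain $T$. Thus $\mathcal D$ is exceptional. □

An exceptional family is quadratic only if $H=T$ and $|T|=3$. This gives the following.

**Corollary 5.4.** *A quadratic family satisfies $\delta(\mathcal D)\le1$ if and only if its interaction graph is a star, a double star or a triangle. It satisfies $\delta^*(\mathcal D)\le1$ if and only if this graph is a star or a double star.*

We now estimate the depth of every quadratic family. A *core* is a set $C\subseteq K$ such that each vertex of $Q$ outside $C$ has exactly one neighbor, and this neighbor lies in $C$. A smallest core consists of all vertices of degree at least two and one end of each isolated edge.

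**Theorem 5.5.** *Let $\mathcal D$ be quadratic, and let a smallest core have $h$ vertices and span $m$ edges of $Q$. Then*

$$h/35<\delta(\mathcal D)\le\delta^*(\mathcal D)\le2^h-h-m .$$

*In particular, a class of quadratic families has bounded depth if and only if $h$ is bounded on it.*

**Proof.** Taking the core as $H$ gives a completion with $2^h-1-h-m$ missing monomials. The upper bound follows from Corollary 3.7.

For the lower bound, write $\delta=\delta(\mathcal D)$, and fix a maximum matching of $Q$, of size $\nu$. In the two pattern sets below, every variable is zero, a binary parameter, or the complement of a parameter. Hence $\mathcal V(\Omega)$ is spanned by the constant, the parameters, and certain products of two parameters. It does not change if a copy of a parameter is replaced by its complement. Distinct monomials outside $\mathcal V(\Omega)$ are linearly independent modulo $\mathcal V(\Omega)$.

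*Bounding the matching.* Form $\lfloor\nu/3\rfloor$ disjoint triples of matching edges. Give both ends of each of these edges a common parameter, and set all other elements to zero. Each triple yields a link, as follows.

- If two of its edges $\{a,b\}$ and $\{c,c'\}$ are not joined by an edge of $Q$, complement $c'$ and use type II. Then $n'=x_ax_c\notin\mathcal V(\Omega)$.
- Otherwise, use type I, with one of its edges as $\{c,c'\}$ and one end of each of the other two as $a$ and $b$. Then $n'$ is cubic, and all three products in $n'+n''$ lie in $\mathcal V(\Omega)$.

Lemma 5.1 gives $\delta\ge\lfloor\nu/3\rfloor+1$, that is, $\nu\le3\delta-1$.

*Bounding the rest of the core.* The set $C_0$ of the $2\nu$ matched vertices covers all edges of $Q$. Let $R$ be the set of vertices outside $C_0$ of degree at least two. Then $C_0\cup R$ is a core, so $h\le2\nu+|R|$. Choose two neighbors of each $e\in R$, and regard $e$ as an edge between them in an auxiliary multigraph on $C_0$.

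While more than $4|C_0|$ auxiliary edges remain, they contain a subgraph of minimum degree at least five, found by repeatedly deleting vertices of degree at most four. Choose an edge $e=fg$ of this subgraph. Choose four further distinct remaining edges, $a,b$ at $f$ and $c,c'$ at $g$, taking $b$ parallel to $e$ if such an edge remains. Remove these five edges. If the process stops after $s$ rounds, then $|R|\le8\nu+5s$.

As parameters, use the variables of $C_0$ and of the elements $e$ of all rounds. In each round, impose $x_a=x_b=x_f$ and $x_c=x_{c'}=x_g$. Set all other elements to zero. This determines $\mathcal V(\Omega)$, and each round yields a link.

- If $x_fx_g\in\mathcal V(\Omega)$, use type I on $c,c',e,b$, with $e$ in the role of $a$. Then $n'=x_ex_fx_g$. Moreover, $n'+n''\in\mathcal V(\Omega)$, since $e$ is adjacent to $f$ and $g$ in $Q$.
- Otherwise, complement $c'$ and use type II on $c,c',a,b$. Then $n'=x_fx_g\notin\mathcal V(\Omega)$.

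If two rounds have the same pair $\{f,g\}$, then $b$ was parallel to $e$ in the earlier one. So $x_fx_g=x_bx_g\in\mathcal V(\Omega)$, and both rounds have type I. The monomials $n'$ are therefore distinct, and Lemma 5.1 gives $s\le\delta-1$. Altogether,

$$h\le10\nu+5s\le10(3\delta-1)+5(\delta-1)<35\,\delta .\qquad\square$$

By Theorem 4.4, the upper bound is attained for every graph on the core, once enough leaves are attached. The lower bound is best possible up to the constant, since $k$ disjoint products have $h=k$ and, by Corollary 3.7, depth at most $2k-1$.

## 6. Separation routines

We assume that the family is listed explicitly and that ranks can be computed in polynomial time. The equations $y_D=0$ and, for trees, the cardinality equation are checked directly.

*Separation of labelled rank inequalities.* Let $\mathcal D$ be split. First check the at most $|\mathcal D|$ constraints (1). If they hold, the function

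$$S\mapsto\sum_{A\in\mathcal A}\lambda_A\rho_A(S)-z(S)$$

is submodular on $L$. One submodular function minimization [13, Chapter 45] then finds a most violated inequality (2), or shows that there is none. Since $|L|$ and $|\mathcal A|$ are at most $|\mathcal D|$, this takes polynomial time. For a double star in a graph, one function evaluation consists of four computations of connected components, regardless of the number of products.

*Separation of chain inequalities.* Given a completion $\mathcal D'$, we can optimize over $P_{\rm F}(M,\mathcal D)$ by at most $2^{|H|}$ greedy runs. The equivalence of optimization and separation [9] yields a violated valid inequality, if one exists. The proofs of Proposition 3.4 and Theorem 3.6 decompose it into chain inequalities by rank computations and linear algebra, and one of these is violated. The running time is polynomial in $|\mathcal D'|$ and the encoding length of the point. For quadratic families, it is polynomial in the input size whenever $h=O(\log|E|)$.

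## 7. Conclusion

The one-term theorem of Buchheim and Klein extends, with a single class of lifted rank inequalities, to all split families and all matroids. Among downward closed families, the split families are the only ones with descriptions of depth one for all matroids. For spanning trees and forests, only the exceptional families have to be added. Every other family is described by chain inequalities, whose depth is at most the defect plus one, and this bound is attained for every defect.

It remains open to classify the families of depth one that are not downward closed, and to determine the depth when only adjacent edges may be multiplied. We have not tested the new inequalities computationally. They are valid for the full quadratic spanning tree problem whenever they use only quadratic terms, so the double star inequalities are natural candidates for such a study.
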